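# How Democratic Can a Frame Be? Order-Optimal Bounds at Polynomial Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frame of $N$ vectors in $\mathbb R^M$ or $\mathbb C^M$ is democratic if the least peak amplitude needed to represent a unit signal is small and nearly independent of the signal. For large redundancy $N/M$, random frames equalize this amplitude up to a factor $1+O(\sqrt{M/N})$. We prove that no frame improves on this order, provided that $M$ is large and $N$ is at most a fixed power of $M$. Consequently, for large $M$ and $\varepsilon$ at least a fixed negative power of $M$, approximating the $M$-dimensional ball within a factor $1+\varepsilon$ by a zonotope takes $\Theta(M/\varepsilon^2)$ segments. In the same range, the factor $\varepsilon^2$ in Dvoretzky's theorem for $\ell_p^N$, $1\le p<2$, is optimal over all subspaces. For $CM\le N\le cM^2$, we also show that the least worst-case amplitude of a Parseval frame is $(\kappa+\Theta(\sqrt{M/N}))/\sqrt N$, where $\kappa=\sqrt{\pi/2}$ in the real case and $\kappa=2/\sqrt\pi$ in the complex case.

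## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $D\in\mathbb F^{M\times N}$ have rank $M$. We study how the choice of $D$ limits the value of the problem

$$(\mathrm P_\infty)\qquad \underset{x\in\mathbb F^N}{\text{minimize}}\ \|x\|_\infty\quad\text{subject to}\quad Dx=y .$$

As $y$ ranges over the unit sphere, this value ranges over an interval $[K_l/\sqrt N,\,K_u/\sqrt N]$. Studer, Goldstein, Yin, and Baraniuk [1], building on Lyubarskii and Vershynin [2], named $K_l$ and $K_u$ the *democracy constants* and sought frames for which both are close to one. They bounded these constants for a given frame and compared Gaussian, Fourier, and equiangular frames numerically.

The design question behind their work is how close the two constants can be at a given redundancy $\lambda=N/M$. Random frames leave a relative gap of order $\lambda^{-1/2}$. We show that, in high dimension and at polynomially bounded redundancy, every frame leaves such a gap.

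### 1.1. Where the Question Arises

*Peak power.* For a Parseval frame, $K_u^2$ is the worst-case ratio between the peak power of a solution to $(\mathrm P_\infty)$ and the average power of the least-squares representation. A lower bound on $K_u$ thus limits every peak-reduction scheme whose receiver applies a Parseval frame.

*Euclidean sections.* The ratio $K_u/K_l$ is the distortion of the embedding $D^*:\ell_2^M\to\ell_1^N$. Minimizing it is the existential form of Dvoretzky's problem for $\ell_1^N$.

*Zonotopes.* For real $D$, the set $D[-1,1]^N$ is a sum of $N$ segments. The ratio of its circumradius to its inradius is $K_u/K_l$.

### 1.2. What About Averaging?

Averaging over directions gives the elementary bound $K_u\ge\kappa\sqrt{1-1/M}$ for Parseval frames, where

$$\kappa=\sqrt{\pi/2}\quad(\mathbb F=\mathbb R),\qquad \kappa=2/\sqrt\pi\quad(\mathbb F=\mathbb C).$$

This bound does not depend on the redundancy. Mean-square fluctuations are not enough either. For independent random columns, the relative standard deviation of $\|D^*z\|_1$ over the sphere is $O(N^{-1/2})$, which is smaller than $\lambda^{-1/2}$ by a factor $\sqrt M$. One must therefore find highly atypical directions for a frame about which nothing is assumed.

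### 1.3. Relevant Prior Art

Euclidean sections of $\ell_1^N$ of proportional dimension were found by Kashin [3] and by Figiel, Lindenstrauss, and Milman [4]. Gordon [5] and Schechtman [6] proved that $N=O(M/\varepsilon^2)$ suffices to embed $\ell_2^M$ into $\ell_p^N$, $1\le p<2$, with distortion $1+\varepsilon$. An example of Figiel shows that $\varepsilon^2$ is optimal in Milman's general theorem, but it uses a norm built for the purpose (see [7]). The dependence on $\varepsilon$ for *random* subspaces of $\ell_p^N$ is studied in [8].

Approximation of the ball by zonotopes goes back to Betke and McMullen [9]. Bourgain, Lindenstrauss, and Milman [10] proved that $N\ge c(M)\,\varepsilon^{-2(M-1)/(M+2)}$ is necessary, and this is sharp for fixed $M$ [11, 12, 13]. These results do not determine the order of $N$ when $M$ grows.

A related problem asks for an embedding of the *worst* $M$-dimensional subspace of $L_p$. For that problem, see Reis and Rothvoss [14] for a linear-size upper bound when $p=1$, [15] for lower bounds on graph cut sparsifiers, and Li, Wang, and Woodruff [16] and Li [17] for near-optimal lower bounds. A lower bound for the worst subspace does not imply one for Euclidean space. We know of no earlier proof that $\ell_2^M$ needs order $M/\varepsilon^2$ coordinates, even for fixed $\varepsilon$.

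### 1.4. Contributions

We prove two lower bounds for arbitrary real or complex frames.

- If $M$ is large and $N\le M^\alpha$ for a fixed $\alpha$, then $K_u/K_l\ge1+c_\alpha/\sqrt\lambda$. The same distortion bound holds in $\ell_p^N$ whenever $p$ is not an even integer, with constants depending also on $p$.
- If $N\le c_0M^2$, then the upper democracy constant alone exhibits the gap: Parseval frames satisfy $K_u\ge\kappa(1+c/\sqrt\lambda)$.

Random frames match both democracy bounds, up to the constants, once $\lambda$ exceeds an absolute constant.

### 1.5. Notation

We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a matrix or tensor. For a symmetric tensor $T$, the contraction of one index with a vector $e$ is $T[e]$. The uniform probability measure on the unit sphere is $\sigma$. The letters $g,g'$ denote independent standard Gaussian vectors in $\mathbb R^n$, and $Z$ is a standard Gaussian scalar. Projections are orthogonal. Positive constants $c,C$ may change from line to line.

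### 1.6. Organization of the Paper

Section 2 translates frames into measures on the sphere. Section 3 states the main results, Section 4 gives matching frames, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Frames and Measures on the Sphere

### 2.1. Democracy Constants

A *frame* is a matrix $D\in\mathbb F^{M\times N}$ of rank $M$, with columns $d_1,\dots,d_N$. Its upper frame bound is $B=\|D\|_{\rm op}^2$. It is *Parseval* if $DD^*=I$.

**Definition 1 (Democracy constants [1]).** The constants $K_l$ and $K_u$ are the minimum and the maximum, over unit vectors $y$, of $\sqrt N$ times the value of $(\mathrm P_\infty)$.

The definition in [1] also permits a residual of norm $r\le|y|$ and normalizes by $|y|-r$. Minimizing over the residual shows that this gives the same constants.

**Lemma 1 (Dual form).** *Every frame satisfies*

$$K_l=\frac{\sqrt N}{\max_{|z|=1}\|D^*z\|_1},\qquad K_u=\frac{\sqrt N}{\min_{|z|=1}\|D^*z\|_1}.$$

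*Proof.* The value of $(\mathrm P_\infty)$ is the gauge of the body $\{Dx:\|x\|_\infty\le1\}$. Its extreme values on the sphere are the reciprocals of the circumradius and the inradius. These radii are the extreme values of the support function $\|D^*z\|_1$. ∎

### 2.2. The Measure of a Frame

The next definition lets us treat real and complex frames together.

**Definition 2 (Planar measure).** A probability measure on the unit sphere of $\mathbb R^n$ is *$N$-planar* if it is supported in a union of $N$ linear subspaces of dimension at most two.

Identify $\mathbb F^M$ with $\mathbb R^n$, where $n=M$ or $n=2M$, and let $\langle\cdot,\cdot\rangle$ be the real inner product. Fix $p>0$. Choose $i$ with probability proportional to $|d_i|^p$, and multiply $d_i/|d_i|$ by a uniform unimodular scalar. The law $\mu$ of the resulting vector is $N$-planar. Put

$$F_\mu(x)=\int|\langle x,u\rangle|^p\,d\mu(u).$$

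Then $F_\mu(x)$ is a constant multiple of $\|D^*x\|_p^p$. Also, $F_\sigma(x)=\gamma|x|^p$ with $\gamma\le C_pn^{-p/2}$. Since $F_\mu$ and $F_\sigma$ have the same spherical mean,

$$\frac{F_\mu(z)}{F_\sigma(z)}=\frac{\|D^*z\|_p^p}{\int\|D^*v\|_p^p\,d\sigma(v)}\qquad\text{for }|z|=1.\tag{1}$$

## 3. Main Results

### 3.1. Bound on the Upper Democracy Constant

Our first result finds a direction in which $\|D^*z\|_1$ falls well below its mean (see Appendix B for the proof).

**Theorem 2 (Worst-case amplitude).** *There are absolute constants $c_0,c>0$ such that every frame with $M\le N\le c_0M^2$ satisfies*

$$\min_{|z|=1}\|D^*z\|_1\le\Big(1-\frac c{\sqrt\lambda}\Big)\int\|D^*z\|_1\,d\sigma(z)\tag{2}$$

*and*

$$K_u\ge\frac{\kappa}{\sqrt B}\Big(1+\frac c{\sqrt\lambda}\Big).\tag{3}$$

No tightness, incoherence, or equality of column norms is assumed. In this range, bringing the worst-case peak of a Parseval frame within a factor $1+\varepsilon$ of $\kappa$ requires redundancy of order $\varepsilon^{-2}$.

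### 3.2. Bound on the Ratio of the Democracy Constants

For the ratio $K_u/K_l$, the quadratic restriction on $N$ can be replaced by any polynomial one (see Appendix D for the proof).

**Theorem 3 (Distortion).** *Let $\alpha\ge1$, and let $p>0$ not be an even integer. There are $c>0$ and $M_0$, depending only on $p$ and $\alpha$, such that every frame with $M\ge M_0$ and $M\le N\le M^\alpha$ satisfies*

$$\frac{\max_{|z|=1}\|D^*z\|_p}{\min_{|z|=1}\|D^*z\|_p}\ge1+\frac c{\sqrt\lambda}.$$

*In particular, $K_u/K_l\ge1+c/\sqrt\lambda$ in this range.*

Neither restriction can be dropped. For even $p$, there are isometric embeddings with $N$ polynomial in $M$ [18]. For real frames with $M$ fixed and $N\to\infty$, the distortion can be $1+o(N^{-1/2})$ [11].

Let $N_p(M,\varepsilon)$ be the least $N$ such that real $\ell_2^M$ embeds linearly into $\ell_p^N$ with distortion at most $1+\varepsilon$. Thus $N_1(M,\varepsilon)$ is the least number of segments whose sum lies between the unit ball and its $(1+\varepsilon)$-dilate.

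**Corollary 4 (Euclidean sections and zonotopes).** *Let $1\le p<2$ and $\alpha>0$. If $M\ge M_0(p,\alpha)$ and $M^{-\alpha}\le\varepsilon\le1$, then*

$$c_{p,\alpha}\,\frac M{\varepsilon^2}\le N_p(M,\varepsilon)\le C\,\frac M{\varepsilon^2}.$$

*Proof.* The upper bound is the result of [5, 6] quoted in Section 1.3. The lower bound is immediate if $N_p(M,\varepsilon)>M^{2\alpha+1}$. Otherwise it follows from Theorem 3. ∎

### 3.3. A General Bound for Ridge Functions

Theorem 3 comes from a lower bound for integration rules with positive weights (see Appendix C for the proof).

**Theorem 5 (Ridge functions).** *Let $\nu$ be a nonzero finite positive measure on $(0,\infty)$, and put $\varphi(s)=\int\cos(\omega s)\,d\nu(\omega)$. Let $q\ge0$ and $\alpha\ge1$. There are $c>0$ and $n_0$, depending only on $\nu,q,\alpha$, with the following property. If $n\ge n_0$, $N\le n^\alpha$, and an $N$-planar measure $\mu$ satisfies*

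$$\Big|\int\varphi(\langle x,u\rangle)\,d(\mu-\sigma)(u)\Big|\le\varepsilon\Big(1+\frac{|x|^2}n\Big)^q\quad\text{for all }x\in\mathbb R^n,\tag{4}$$

*then $\varepsilon\ge c\min\{1,\sqrt{n/N}\}$.*

**Corollary 6 (Cap discrepancy).** *Let $n\ge n_0(\alpha)$ and $n\le N\le n^\alpha$. For every probability measure $\mu$ on $N$ points of the unit sphere of $\mathbb R^n$, some spherical cap $\Omega$ satisfies $|\mu(\Omega)-\sigma(\Omega)|\ge c_\alpha\sqrt{n/N}$.*

*Proof.* Take $\varphi(s)=e^{-s^2/2}$ and $q=0$. Each nontrivial superlevel set of $u\mapsto\varphi(\langle x,u\rangle)$ is the complement of two disjoint caps. Hence (4) holds with $\varepsilon$ equal to twice the supremum of the cap discrepancies. ∎

### 3.4. The Method

Both proofs start at a Gaussian point and add a second Gaussian vector. The covariance of the second vector is tilted along a component of the Hessian of the smoothed function $F_\mu$. Averaging any valid inequality for $F_\mu$ over this random point gives a test of the frame.

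Moving along the Hessian is inspired by Subag's algorithm for spherical spin glasses [19]. There the Hessian is a random matrix with known spectrum. For an arbitrary frame, we use the following lemma instead (see Appendix A for the proof).

**Lemma 7 (Spreading the moment tensor).** *Let $t\ge1$ and $n\ge4$ be integers. Suppose that $\mu$ is $N$-planar and that*

$$\int|Pu|^2\,d\mu(u)\ge\frac1{16}\quad\text{for every projection }P\text{ of rank at least }n/2.\tag{5}$$

*Let $P_0$ be a projection of rank at least $3n/4$. Then there is a projection $P\preceq P_0$ of rank at least $n/2$ for which*

$$T=\int(Pu)^{\otimes2t}\,d\mu(u),\qquad f=\|T\|_F^2=\iint\langle u,Pv\rangle^{2t}\,d\mu(u)\,d\mu(v)$$

*satisfy*

$$f\ge\frac{c_t}N,\qquad\max_{|e|=1}\|T[e]\|_F\le C_t\,f\sqrt{N/n}.\tag{6}$$

The first inequality in (6) is a form of the Welch bound [20]. The second supplies the factor $\sqrt n$ that mean-square estimates miss.

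## 4. Frames that Attain the Bounds

The following statement is standard. We include it to cover complex Parseval frames.

**Proposition 8 (Random Parseval frames).** *There are absolute constants $\lambda_0,C$ such that, whenever $\lambda\ge\lambda_0$, some Parseval frame satisfies*

$$\kappa\big(1-C/\sqrt\lambda\big)\le K_l\le K_u\le\kappa\big(1+C/\sqrt\lambda\big).$$

*Proof.* Let $G\in\mathbb F^{N\times M}$ have independent standard Gaussian entries, so that each entry has mean modulus $1/\kappa$. Symmetrization and contraction [21] give

$$\mathbb E\max_{|z|=1}\big|\|Gz\|_1-N/\kappa\big|\le C\sqrt{NM}.$$

Here the complex case reduces to the real one through $|\zeta|=\frac14\int_0^{2\pi}|\mathrm{Re}(e^{i\vartheta}\zeta)|\,d\vartheta$. The usual singular value estimate [21] gives

$$\mathbb E\max_{|z|=1}\big||Gz|-\sqrt N\big|\le C\sqrt M .$$

Fix $G$ for which both maxima are at most three times these bounds, and set $D=(G^*G)^{-1/2}G^*$. This frame is Parseval, and $\|D^*z\|_1=\kappa^{-1}\sqrt N\,(1+O(\lambda^{-1/2}))$ uniformly over unit vectors $z$. Lemma 1 completes the proof. ∎

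Together with Theorem 2, this gives

$$\inf_{D\ \text{Parseval}}K_u=\kappa+\Theta(\lambda^{-1/2})\qquad\text{for }\lambda_0\le\lambda\le c_0M .$$

## 5. Conclusions

In high dimension and at large, polynomially bounded redundancy, frame design can improve the democracy gap of random frames by at most a constant factor. This determines the order of the number of segments needed to approximate the ball, and the dependence on $\varepsilon$ for Euclidean sections of $\ell_p^N$, $1\le p<2$, at polynomial accuracy.

Three questions remain open. We do not determine the best constant in front of $\lambda^{-1/2}$. We do not know whether Theorem 2 extends beyond $N=c_0M^2$. Finally, our bounds concern worst-case signals and do not decide whether random frames are optimal for typical ones.

## Appendix A. Proof of Lemma 7

For a projection $P$ of rank at least $n/2$, define $T_P$ and $f(P)$ as in the statement. View $T_P$ as a positive semidefinite operator on $(\mathbb R^n)^{\otimes t}$. Its trace is $\int|Pu|^{2t}d\mu\ge16^{-t}$, by (5) and Jensen's inequality. Its rank is at most $(t+1)N$, because the $t$-th tensor powers of the vectors in a plane span $t+1$ dimensions. The Cauchy–Schwarz inequality for its eigenvalues gives

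$$f(P)\ge1/\Lambda,\qquad\Lambda=16^{2t}(t+1)N.\tag{7}$$

Start with $P=P_0$. Suppose that some unit vector $e$ satisfies

$$\|T_P[e]\|_F^2>8\Lambda f(P)^2/n .$$

Since $T_P[e]=T_P[Pe]$, we may take $e$ in the range of $P$. Replace $P$ by $P'=P-ee^{\mathsf T}$.

The tensor $T_{P'}$ is obtained by applying $P'$ to every index of $T_P$. Applying it to the first index already removes squared norm $\|T_P[e]\|_F^2$. Hence, as long as $P'$ has rank at least $n/2$,

$$0<f(P')<f(P)\Big(1-\frac{8\Lambda f(P)}n\Big),\qquad\text{and so}\qquad\frac1{f(P')}>\frac1{f(P)}+\frac{8\Lambda}n .$$

If this step could be performed $\lfloor n/4\rfloor\ge n/8$ times, we would reach a projection of rank at least $n/2$ with $1/f>\Lambda$. This contradicts (7). The process therefore stops earlier, at a projection satisfying (6). ∎

## Appendix B. Proof of Theorem 2

Let $\mu$ be the measure of the frame for $p=1$. Let $\varepsilon\ge0$ be the least number such that

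$$F_\mu(x)\ge(1-\varepsilon)F_\sigma(x)\quad\text{for all }x.\tag{8}$$

Put $\delta=\sqrt{n/N}$ and $\varepsilon'=\varepsilon+1/n$. By (1), inequality (2) follows once we prove $\varepsilon\ge c\delta$.

We have $n/2\le N\le c_0n^2$. Thus $\delta\le\sqrt2$ and $1/n\le\sqrt{c_0}\,\delta$, and $n$ is large when $c_0$ is small. We may assume $\varepsilon\le\min\{1/2,\delta\}$, so that $\varepsilon'\le2\delta$. All constants below are absolute and independent of $c_0$, which is chosen last.

If $P$ has rank at least $n/2$, averaging (8) over $x=Pg$ gives

$$\int|Pu|\,d\mu\ge\frac12\int|Pu|\,d\sigma\ge\frac12\int|Pu|^2\,d\sigma\ge\frac14 .$$

Hence (5) holds.

### B.1. Two Gaussian Tests

Let $\mathcal X$ be the set of traceless real symmetric matrices of operator norm at most one. For $X\in\mathcal X$, put $m(u)=u^{\mathsf T}Xu$. Then

$$\int m^2\,d\sigma=\frac{2\|X\|_F^2}{n(n+2)}\le\frac2n .$$

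Average (8) over the two centered Gaussian laws with covariances $I\pm X$. This gives $\int\chi(m)\,d\mu\ge(1-\varepsilon)\int\chi(m)\,d\sigma$, where

$$\chi(s)=\tfrac12\big(\sqrt{1+s}+\sqrt{1-s}\big).$$

Since $1-s^2/2\le\chi(s)\le1-s^2/8$ on $[-1,1]$, we obtain

$$\int(u^{\mathsf T}Xu)^2\,d\mu(u)\le8\varepsilon'\qquad\text{for all }X\in\mathcal X.\tag{9}$$

Now let $X(\cdot)$ be any measurable map from $\mathbb R^n$ to $\mathcal X$. Let $\phi$ be the standard Gaussian density. The heat equation and Taylor's theorem give

$$\mathbb E\big|s+\sqrt{1+a}\,Z\big|=\mathbb E|s+Z|+a\phi(s)+O(a^2),$$

uniformly in $s\in\mathbb R$ and $|a|\le1/2$.

Average (8) over $x=g+(I+X(g)/2)^{1/2}g'$ and use this expansion. The zeroth-order terms for $\mu$ and $\sigma$ agree, since $\langle g,u\rangle$ is standard Gaussian for every unit $u$. The second-order terms are $O(\varepsilon')$ by (9). Therefore

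$$\mathbb E\int\phi(\langle g,u\rangle)\,u^{\mathsf T}X(g)u\ d(\mu-\sigma)(u)\ge-C\varepsilon'.$$

By rotation invariance, $\int\phi(\langle x,u\rangle)uu^{\mathsf T}d\sigma$ has the form $aI+b\,xx^{\mathsf T}/|x|^2$. This matrix lies between $0$ and $I/n$, so $|b|\le1/n$. Its inner product with an element of $\mathcal X$ is thus at most $1/n$ in absolute value. We conclude that

$$\mathbb E\operatorname{tr}\big(H(g)X(g)\big)\ge-C\varepsilon',\qquad\text{where}\quad H(x)=\int\phi(\langle x,u\rangle)\,uu^{\mathsf T}d\mu(u).\tag{10}$$

We will construct $X(\cdot)$ for which the left side is at most $-c\delta$.

### B.2. Passing to a Large Subspace

We use the noncommutative little Grothendieck inequality of Pisier and Haagerup [22, 23]. It states that, for every linear map $L$ from the complex $n\times n$ matrices with the operator norm to a Hilbert space, there are positive semidefinite $\Gamma_1,\Gamma_2$ of trace one such that

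$$\|LX\|^2\le\|L\|^2\big(\operatorname{tr}(\Gamma_1X^*X)+\operatorname{tr}(\Gamma_2XX^*)\big)\quad\text{for all }X.$$

Apply it to $(LX)(u)=u^{\mathsf T}Xu-\operatorname{tr}X/n$, with values in $L_2(\mu)$. This map depends only on the symmetric part of $X$. Splitting that part into real and imaginary parts, we get $\|L\|^2\le64\varepsilon'$ from (9). Hence there is a real positive semidefinite $\Gamma$ of trace one with

$$\int(u^{\mathsf T}Xu)^2\,d\mu\le C\varepsilon'\operatorname{tr}(\Gamma X^2)$$

for all traceless real symmetric $X$.

Let $P_0$ be the spectral projection of $\Gamma+\int uu^{\mathsf T}d\mu$ for the eigenvalues at most $8/n$. This matrix has trace two, so $P_0$ has rank at least $3n/4$. Take $P,T,f$ from Lemma 7 with $t=2$. Identify the range of $P$ with $\mathbb R^r$, where $r\ge n/2$, and extend matrices on this space by zero when needed. Every traceless symmetric $X$ on $\mathbb R^r$ then satisfies

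$$\langle T,X\otimes X\rangle=\int(u^{\mathsf T}Xu)^2\,d\mu\le\frac{C\delta}n\|X\|_F^2.\tag{11}$$

### B.3. Removing the Trace

Contracting two indices of $T$ gives the matrix $V=\int|Pu|^2(Pu)(Pu)^{\mathsf T}d\mu$, and $0\preceq V\preceq8I_r/n$. Set

$$Y=\frac1{r+4}\Big(V-\frac{\operatorname{tr}V}{2r+4}I_r\Big),\qquad\text{so that}\qquad\|Y\|_{\rm op}\le\frac{16}{n^2}.$$

Define the symmetric tensor

$$U_{abcd}=Y_{ab}I_{cd}+Y_{ac}I_{bd}+Y_{ad}I_{bc}+Y_{bc}I_{ad}+Y_{bd}I_{ac}+Y_{cd}I_{ab}.$$

Contracting two indices of $U$ gives $(r+4)Y+(\operatorname{tr}Y)I_r=V$. Therefore every contraction of two indices of $T^0=T-U$ vanishes. In particular, $T^0$ is orthogonal to $U$.

The formula for $U$ gives $\|U\|_F\le C/n$ and $\|U[e]\|_F\le Cn^{-3/2}$ for unit $e$. It also gives $\langle U,X\otimes X\rangle=4\operatorname{tr}(YX^2)$ for traceless symmetric $X$. Since $f\ge c/(c_0n^2)$, a small choice of $c_0$ ensures

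$$f/2\le\|T^0\|_F^2=\langle T^0,T\rangle\le f.\tag{12}$$

Let $T_j$ denote $T^0$ arranged as an $r^{4-j}\times r^j$ matrix. By (6),

$$\|T_3\|_{\rm op}\le Cf/\delta+Cn^{-3/2}.$$

The symmetric operator $T_2$ annihilates $I_r$ and all antisymmetric matrices. So (11) gives

$$\|T_2\|_{\rm op}\le C\delta/n+Cn^{-2}.$$

Finally, $n^{-3/2}\le(nN)^{-1/2}=\delta/n\le Cf/\delta$. Hence, for an absolute constant $C_1$,

$$\|T_2\|_{\rm op},\ \|T_3\|_{\rm op}\le\theta:=C_1f/\delta.\tag{13}$$

### B.4. Constructing the Covariance

Define a random symmetric matrix on $\mathbb R^r$ by

$$Q_{ab}=\sum_{c,d}T^0_{abcd}(Pg)_c(Pg)_d .$$

It is traceless and has mean zero. We claim that

$$\mathbb E\operatorname{tr}Q^4\le105\,\theta^2f.\tag{14}$$

Wick's formula writes the left side as a sum of $105$ complete contractions of four copies of $T^0$. A term vanishes if some copy is contracted with itself.

In any other term, let $k_{ij}$ count the indices shared by copies $i$ and $j$. Each copy has four indices, so $k_{12}=k_{34}$, $k_{13}=k_{24}$, $k_{14}=k_{23}$, and these three numbers sum to four. The matrix trace forces $k_{12},k_{14}\ge1$. Thus the largest of the three numbers is some $j\in\{2,3\}$.

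Perform the two corresponding contractions first. This produces two copies of $T_jT_j^{\mathsf T}$, each of Frobenius norm at most $\theta\sqrt f$. The remaining contraction is at most $\theta^2f$ in absolute value by Cauchy–Schwarz, which proves (14).

We now truncate, as in proofs of the noncommutative Khintchine inequality [24]. Let $R=330$, and clip the eigenvalues of $Q$ to $[-R\theta,R\theta]$. Subtract the expectation of the clipped matrix, and then subtract the multiple of $I_r$ that makes it traceless. Call the result $Q'$. Then

$$X(g)=\frac{Q'}{4R\theta}\in\mathcal X .$$

The two subtractions are orthogonal projections in the space of square-integrable random matrices, and both fix $Q$. Hence (14) gives

$$\mathbb E\|Q'-Q\|_F^2\le\frac{\mathbb E\operatorname{tr}Q^4}{R^2\theta^2}\le\frac{105f}{R^2}.\tag{15}$$

For unit $u$, Gaussian integration by parts gives

$$\mathbb E\big[\phi(\langle g,u\rangle)(gg^{\mathsf T}-I)\big]=\mathbb E\phi''(Z)\,uu^{\mathsf T}=-\frac{uu^{\mathsf T}}{4\sqrt\pi}.$$

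Together with (12), this yields

$$\mathbb E\operatorname{tr}(H(g)Q)=-\frac{\langle T^0,T\rangle}{4\sqrt\pi}\le-\frac f{15}.\tag{16}$$

It remains to control the truncation error. The matrix $Q'-Q$ has mean zero, depends only on $Pg$, and acts on the range of $P$. In its pairing with $H(g)$, we may therefore replace $H(g)$ by

$$H_P=\mathbb E[PH(g)P\mid Pg]-\mathbb E[PH(g)P].$$

The covariance of $\mathbb E[\phi(\langle g,u\rangle)\mid Pg]$ and $\mathbb E[\phi(\langle g,v\rangle)\mid Pg]$ equals $\operatorname{Cov}(\phi(Z_1),\phi(Z_2))$, where $Z_1,Z_2$ are standard Gaussians with correlation $\langle u,Pv\rangle$. Since $\phi$ is even and bounded by one, its Hermite expansion bounds this covariance by $\langle u,Pv\rangle^2$. Thus

$$\mathbb E\|H_P\|_F^2\le\iint\langle u,Pv\rangle^4\,d\mu\,d\mu=f .$$

By (15) and Cauchy–Schwarz, replacing $Q$ by $Q'$ changes (16) by at most $11f/R=f/30$. Consequently,

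$$\mathbb E\operatorname{tr}\big(H(g)X(g)\big)\le-\frac f{120R\theta}=-c\delta .$$

Comparison with (10) gives $\varepsilon+1/n\ge c\delta$. Since $1/n\le\sqrt{c_0}\,\delta$, a small choice of $c_0$ proves (2).

### B.5. The Bound on $K_u$

A standard Gaussian vector in $\mathbb F^M$ has mean length at least $\sqrt{M-1}$, by the Gaussian Poincaré inequality. Therefore

$$\int\|D^*z\|_1\,d\sigma(z)\le\frac{\sum_i|d_i|}{\kappa\sqrt{M-1}}\le\frac{\sqrt{NBM}}{\kappa\sqrt{M-1}}.$$

Lemma 1 and (2) now give $K_u\ge\kappa B^{-1/2}(1-1/M)(1+c/\sqrt\lambda)$. Since $1/M\le\sqrt{c_0/\lambda}$, decreasing $c_0$ and $c$ gives (3). ∎

## Appendix C. Proof of Theorem 5

Fix $t=\lceil\alpha\rceil+1$, so that $N\le n^{t-1}$. Constants may depend on $\nu,q,t$. Put

$$\varepsilon'=\varepsilon+n^{-t},\qquad w(x)=(1+|x|^2/n)^q,\qquad\rho(s)=\min\{s^{2t},1\}.$$

Let $[s]$ denote $s$ clipped to $[-1,1]$. We may assume that $\varepsilon'$ is below a small constant, since otherwise the conclusion holds for large $n$.

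We use Gaussian hypercontractivity [25]. A polynomial $\zeta$ of degree at most $k$ in $g$ satisfies

$$\|\zeta\|_{L_r}\le(r-1)^{k/2}\|\zeta\|_{L_2}\qquad(r\ge2).\tag{17}$$

### C.1. Concentration of Quadratic Forms

Call a symmetric matrix $W$ *admissible* if $\operatorname{tr}W=0$, $W\succeq-I$, and $\|W\|_F\le\sqrt n$. For such a matrix, put $b(u)=u^{\mathsf T}Wu$, so that $b\ge-1$. Polar coordinates and (17) give

$$\int b^{2t}\,d\sigma=\frac{\mathbb E(g^{\mathsf T}Wg)^{2t}}{\mathbb E|g|^{4t}}\le\frac{C\|W\|_F^{2t}}{n^{2t}}\le Cn^{-t}.\tag{18}$$

Define

$$\psi(s,a)=\mathbb E\varphi\big(s+\sqrt{1+a}\,Z\big)=\int\cos(\omega s)\,e^{-(1+a)\omega^2/2}\,d\nu(\omega).$$

This function and each of its derivatives are bounded on $\mathbb R\times[-1/2,\infty)$. For $0\le\tau\le1/2$, average (4) over the random point $x+(I+\tau W)^{1/2}g$. Its covariance has trace $n$, so

$$\Big|\int\psi\big(\langle x,u\rangle,\tau b(u)\big)\,d(\mu-\sigma)(u)\Big|\le C\varepsilon\,w(x).\tag{19}$$

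Take the nodes $\tau_l=l/(4t)$ for $0\le l\le2t$. Then

$$\sum_{l=0}^{2t}(-1)^l\binom{2t}l\psi(0,\tau_lb)=\int e^{-\omega^2/2}\big(1-e^{-b\omega^2/(8t)}\big)^{2t}\,d\nu(\omega).$$

For all $b\ge-1$, this quantity lies between $c\rho(b)$ and $C\rho(b)$. The upper bound follows from the boundedness of $\psi$ and $\partial_a^{2t}\psi$. For the lower bound, restrict the integral to a compact subinterval of $(0,\infty)$ of positive $\nu$-measure. Hence (18) and (19) imply

$$\int\rho(b)\,d(\mu+\sigma)\le C\varepsilon'.\tag{20}$$

If $P$ is a projection of rank $r\ge n/2$, then $P-(r/n)I$ is admissible. So (20) gives $\mu\{|Pu|^2<1/4\}\le C\varepsilon'\le1/2$. Thus (5) holds.

### C.2. Isolating the Linear Term

Let $h(s)=\partial_a\psi(s,0)$. Choose numbers $\beta_l$ such that $\sum_l\beta_l\,\pi(\tau_l)=\pi'(0)$ for every polynomial $\pi$ of degree at most $2t$. Then

$$\Big|\sum_l\beta_l\,\psi(s,\tau_lb)-h(s)[b]\Big|\le C\rho(b)\qquad(s\in\mathbb R,\ b\ge-1).$$

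For $|b|\le1$, this is Taylor's theorem. For $b>1$, the left side is bounded and $\rho(b)=1$. Combining this estimate with (19) and (20), we get

$$\Big|\int h(\langle x,u\rangle)\,[b(u)]\,d(\mu-\sigma)(u)\Big|\le C\varepsilon'w(x).\tag{21}$$

We next remove the condition $W\succeq-I$. Let $X$ be traceless and symmetric with $\|X\|_F\le\sqrt n$. Its positive and negative parts $X_\pm$ have a common trace $na$, where $0\le a\le1$. Both matrices $W_\pm=X_\pm-aI$ are admissible.

Their quadratic forms $b_\pm$ satisfy $m:=u^{\mathsf T}Xu=b_+-b_-$. Distinguishing whether $\max|b_\pm|\le1/2$, we see that

$$\rho(m)+\big|[m]-[b_+]+[b_-]\big|\le C\big(\rho(b_+)+\rho(b_-)\big).$$

So (20) and (21) also hold with $m$ in place of $b$.

Finally, let $X$ be any traceless symmetric matrix, with quadratic form $m$. Apply the preceding bounds to $X/R$, where $R=\max\{1,\|X\|_F/\sqrt n\}$. Since $\rho(m)\le R^{2t}\rho(m/R)$ and $|m-R[m/R]|\le m^{2t}$, we obtain

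$$\int\rho(m)\,d(\mu+\sigma)\le CR^{2t}\varepsilon'\tag{22}$$

and

$$\Big|\int h(\langle x,u\rangle)\,m(u)\,d(\mu-\sigma)(u)\Big|\le CR\,\varepsilon'w(x)+C\int m^{2t}\,d(\mu+\sigma).\tag{23}$$

These inequalities hold for every pair $(x,X)$, so $X$ may depend on $x$.

### C.3. The Test Matrix

Take $P,T,f$ from Lemma 7 with $P_0=I$, and let $\theta=C_tf\sqrt{N/n}$ be the bound in (6). Put $k=2t-2$.

Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard Gaussian law. Define

$$E_k(x;v)=|v|^k\,\mathrm{He}_k\big(\langle x,v\rangle/|v|\big),\qquad E_k(x;0)=0 .$$

The standard Hermite identities [25] give, for unit $u$,

$$\mathbb E\,E_k(g;v)E_k(g;v')=k!\,\langle v,v'\rangle^k,\qquad\mathbb E\,h(\langle g,u\rangle)E_k(g;v)=\eta\,\langle u,v\rangle^k,\tag{24}$$

where

$$\eta=\mathbb Eh^{(k)}(Z)=\frac{(-1)^t}2\int\omega^{2t}e^{-\omega^2}\,d\nu(\omega)\ne0 .$$

Set

$$Y=\frac1\theta\int E_k(g;Pv)\,(Pv)(Pv)^{\mathsf T}\,d\mu(v),\qquad X=Y-\frac{\operatorname{tr}Y}nI,\qquad m(u)=u^{\mathsf T}Xu .$$

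Summing $\|T[e]\|_F^2$ over an orthonormal basis shows that $f\le n\theta^2$. So (24) gives

$$\mathbb E\|X\|_F^2\le\mathbb E\|Y\|_F^2=k!\,f/\theta^2\le k!\,n .$$

Apply (17) to the entries of $X$ and use Minkowski's inequality. It follows that every fixed moment of $R=\max\{1,\|X\|_F/\sqrt n\}$ is bounded by a constant. The same is true of $w(g)$.

For every unit vector $u$, (24) and (6) also give

$$\mathbb E(u^{\mathsf T}Yu)^2=\frac{k!\,\|T[u][u]\|_F^2}{\theta^2}\le k! .$$

The quantity $\operatorname{tr}Y/n$ is an average of such quadratic forms. Hence $\|m(u)\|_{L_2}\le2\sqrt{k!}$ for every unit $u$.

By (17) and the Paley–Zygmund inequality, $|m(u)|\ge\frac12\|m(u)\|_{L_2}$ with probability at least $c$. Because $\|m(u)\|_{L_2}$ is bounded uniformly in $u$, we obtain

$$\mathbb E\,m(u)^{2t}\le C\|m(u)\|_{L_2}^{2t}\le C\,\mathbb E\rho(m(u)).$$

Integrating in $u$ and using (22) gives $\mathbb E\int m^{2t}\,d(\mu+\sigma)\le C\varepsilon'$. We now take $x=g$ in (23) and average, which yields

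$$\Big|\int\mathbb E\big[h(\langle g,u\rangle)\,m(u)\big]\,d(\mu-\sigma)(u)\Big|\le C\varepsilon'.\tag{25}$$

### C.4. Evaluating the Test

By (24), the integrand in (25) equals $\eta J(u)/\theta$, where

$$J(u)=\int\Big(\langle u,Pv\rangle^{2t}-\frac{|Pv|^2}n\langle u,Pv\rangle^{2t-2}\Big)d\mu(v).$$

Hölder's inequality and the moments of the sphere give

$$\int J\,d\mu\ge f-\frac{f^{1-1/t}}n,\qquad\int J\,d\sigma\le Cn^{-t}.$$

Since $f\ge c/N\ge cn^{1-t}$, we have, for large $n$,

$$\int J\,d(\mu-\sigma)\ge f\big(1-Cn^{-1/t}-Cn^{-1}\big)\ge f/2 .$$

Thus (25) implies

$$\varepsilon+n^{-t}\ge cf/\theta\ge c\sqrt{n/N}.$$

Finally, $\sqrt{n/N}\ge n^{1-t/2}$, so the term $n^{-t}$ can be absorbed for large $n$. ∎

## Appendix D. Proof of Theorem 3

Write the distortion as $1+\varepsilon$. We may assume $\varepsilon\le1$. Let $\mu$ be the measure of the frame for the exponent $p$. By (1),

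$$|F_\mu(x)-F_\sigma(x)|\le C_p\,\varepsilon\,\big(|x|^2/n\big)^{p/2}\quad\text{for all }x.\tag{26}$$

Since $p$ is not an even integer, there is an integer $j\ge1$ with $2j-2<p<2j$. Convergence at both ends and a change of variables give

$$\int_0^\infty\Big(\cos(\omega s)-\sum_{i<j}\frac{(-1)^i(\omega s)^{2i}}{(2i)!}\Big)\frac{d\omega}{\omega^{1+p}}=a_p|s|^p$$

for a finite constant $a_p$.

Replace $s$ by $s+\sqrt l\,Z$, take expectations, and form the $j$-th finite difference in $l$. For $i<j$, the quantity $\mathbb E(s+\sqrt l\,Z)^{2i}$ is a polynomial in $l$ of degree $i$, so the difference annihilates it. We obtain

$$\varphi(s):=\int_0^\infty\cos(\omega s)\,\frac{(1-e^{-\omega^2/2})^j}{\omega^{1+p}}\,d\omega=a_p\sum_{l=0}^j(-1)^l\binom jl\,\mathbb E\big|s+\sqrt l\,Z\big|^p .$$

The weight in this integral is positive and integrable, so $\varphi$ has the form required in Theorem 5. Moreover,

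$$\int\varphi(\langle x,u\rangle)\,d(\mu-\sigma)(u)=a_p\sum_{l=0}^j(-1)^l\binom jl\,\mathbb E\,(F_\mu-F_\sigma)\big(x+\sqrt l\,g\big).$$

By (26), hypothesis (4) holds with $q=p/2$ and with $C_p\varepsilon$ in place of $\varepsilon$. Since $N\le M^\alpha\le n^\alpha$, Theorem 5 gives

$$\varepsilon\ge c\min\{1,\sqrt{n/N}\}\ge c/\sqrt\lambda .$$

The statement about $K_u/K_l$ follows from Lemma 1 with $p=1$. ∎

## References

[1] C. Studer, T. Goldstein, W. Yin, R. G. Baraniuk, Democratic representations, arXiv:1401.3420.

[2] Y. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inf. Theory 56 (2010) 3491–3501.

[3] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977) 334–351.

[4] T. Figiel, J. Lindenstrauss, V. D. Milman, The dimension of almost spherical sections of convex bodies, Acta Math. 139 (1977) 53–94.

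[5] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[6] G. Schechtman, A remark concerning the dependence on ε in Dvoretzky's theorem, in: Lecture Notes in Math. 1376, Springer, 1989, 274–277.

[7] G. Schechtman, Euclidean sections of convex bodies, in: Asymptotic Geometric Analysis, Fields Inst. Commun. 68, Springer, 2013.

[8] G. Paouris, P. Valettas, J. Zinn, Random version of Dvoretzky's theorem in $\ell_p^n$, Stochastic Process. Appl. 127 (2017) 3187–3227.

[9] U. Betke, P. McMullen, Estimating the sizes of convex bodies from projections, J. London Math. Soc. 27 (1983) 525–538.

[10] J. Bourgain, J. Lindenstrauss, V. Milman, Approximation of zonoids by zonotopes, Acta Math. 162 (1989) 73–141.

[11] J. Bourgain, J. Lindenstrauss, Distribution of points on spheres and approximation by zonotopes, Israel J. Math. 64 (1988) 25–31.

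[12] J. Matoušek, Improved upper bounds for approximation by zonotopes, Acta Math. 177 (1996) 55–73.

[13] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

[14] V. Reis, T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.

[15] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, Q. Zhang, On sketching quadratic forms, in: Proc. ITCS, 2016.

[16] Y. Li, R. Wang, D. P. Woodruff, Tight bounds for the subspace sketch problem with applications, SIAM J. Comput. 50 (2021).

[17] Y. Li, A near-optimal lower bound for $\ell_p$-subspace embeddings, arXiv:2608.14201.

[18] Y. I. Lyubich, L. N. Vaserstein, Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs, Geom. Dedicata 47 (1993) 327–362.

[19] E. Subag, Following the ground states of full-RSB spherical spin glasses, Comm. Pure Appl. Math. 74 (2021) 1021–1044.

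[20] L. R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inf. Theory 20 (1974) 397–399.

[21] R. Vershynin, High-Dimensional Probability, Cambridge Univ. Press, 2018.

[22] G. Pisier, Grothendieck's theorem for noncommutative $C^*$-algebras, with an appendix on Grothendieck's constants, J. Funct. Anal. 29 (1978) 397–415.

[23] U. Haagerup, The Grothendieck inequality for bilinear forms on $C^*$-algebras, Adv. Math. 56 (1985) 93–116.

[24] U. Haagerup, M. Musat, On the best constants in noncommutative Khintchine-type inequalities, J. Funct. Anal. 250 (2007) 588–624.

[25] S. Janson, Gaussian Hilbert Spaces, Cambridge Univ. Press, 1997.
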